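# A Counting Proof of the Regret Bound for Perturbation-Based Best Arm Identification in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— Perturbation-based best arm identification (PBAI) is a tree search rule for task planning. Jin, Park, and Lee state that its failure probability after $T$ iterations is at most $e^{-T/2}$ times a polynomial in $T$. For deterministic rewards and the plan that their algorithm returns, we prove this theorem by a short counting argument. We obtain more: the plan is exactly optimal except with probability $e^{-\Omega(T^2)}$. The theorem can also be read as allowing noisy rewards, or as concerning the action with the smallest perturbed gap index. We show that it is false under either reading, and we prove a corrected bound whose exponent has the optimal order in the budget and the accuracy.**

## I. Introduction

Task and motion planning requires a search over long sequences of symbolic actions, often by Monte-Carlo tree search (MCTS). Jin, Park, and Lee [1] proposed PBAI for this search. It selects actions by comparing confidence intervals whose widths are randomly perturbed. Their main result, Theorem 2 of [1], bounds the simple regret and the estimation error at every node.

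The argument outlined in [1] uses five lemmas on gap indices, a regret theorem and an estimation corollary at the leaves, and an induction that carries both bounds up the tree. It is the only earlier argument for the theorem that we know. Its details are in a separate supplement that we have not seen, so we compare with the published outline.

We use instead a fact about the prescribed parameters: the widths are so large that no action can be neglected. A two-line inequality and the pigeonhole principle show that PBAI tries every edge of the tree. With deterministic rewards, it then knows an optimal plan. The proof needs no confidence event for the values, no property of the gap index, and no propagation of errors between depths.

The contribution has two parts. First, we prove the theorem at full strength for deterministic rewards, which is the setting of the planning problems in [1], and for the output of its Algorithm 2. Section IV-D contains this entire proof. Second, we settle the broader readings suggested by the text of [1]. **Under those readings the printed bound is false, so we prove a corrected bound instead.** Table I summarizes the results.

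**TABLE I: Probability of regret greater than $\epsilon$, for fixed tree size and reward range**

| Rewards | Output | Bound of [1] | Bound proved here |
|---|---|---|---|
| Deterministic | Largest estimated value | True | $e^{-\Omega(T^2)}$, even for $\epsilon=0$ |
| Deterministic | Smallest gap index | False | $O(Te^{-c\epsilon^2T})$ |
| Noisy | Either | False | $O(Te^{-c\epsilon^2T})$ |

## II. Related Work

### A. Best Arm Identification

PBAI perturbs the UGapE rule of Gabillon, Ghavamzadeh, and Lazaric [2], and the five lemmas of [1] are adapted from that work. Our Lemma 1 is an elementary index comparison of the same kind, but we use it to bound visit counts from below. Such a use of indices appears in the analysis of UCB-E [3]. Bubeck, Munos, and Stoltz [4] showed that uniform sampling gives exponentially small simple regret. Known lower bounds [5], [6] show that, under noise, the exponent must shrink with the gaps. Our noisy counterexamples are instances of this phenomenon, and one uses the standard change of measure found in [5].

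### B. Monte-Carlo Tree Search

Kaufmann and Koolen [7] analyze UGapE on trees with fixed confidence. Li, Nguyen, and Jun [8] treat max–min trees of depth two with a fixed budget. Closest to our approach are the analyses of Feldman and Domshlak [9], [10] and of Painter et al. [11]. They obtain exponential rates because every action receives a constant share of the visits, and we borrow this strategy. Their algorithms have the property by design, since they explore each action with probability bounded away from zero. PBAI has no such guarantee built in, and our task is to show that it obtains the same coverage.

## III. Problem Formulation

Consider a finite tree whose nonterminal nodes have depths $1,\dots,H$, with the root at depth 1. Each nonterminal node $s$ has $A\ge2$ actions, and each action leads to a fixed child. Taking the edge $(s,a)$ gives an independent reward in $[-R,R]$ from a fixed distribution with mean $r(s,a)$. Terminal rewards are included in the last edge. Our $A$ and $R$ are the $N_{\mathcal A}$ and $R_{\max}$ of [1]. Rewards are *deterministic* if they always equal their means.

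Let $V_\star(s)$ be the largest sum of mean rewards along a path from $s$ to a terminal node. Let $Q_\star(s,a)$ be the same maximum over paths that begin with $a$. The planner runs $T$ iterations, each from the root to a terminal node, and then outputs an action at every node. The simple regret, $\mathrm{regret}(s)$, is $V_\star(s)$ minus the sum of mean rewards along the output path from $s$.

### A. Overview

Fix nonnegative tolerances $\epsilon^{(k)}$ with $\epsilon^{(k)}>4\epsilon^{(k+1)}$ for $k\le H$, and put

$$\kappa_k:=\frac{(\epsilon^{(k)}-4\epsilon^{(k+1)})^2}{8AR^2}.$$

Theorem 2 of [1] asserts that, at every node $s$ of depth $k$, the regret and the value estimate $\hat V$ of PBAI satisfy

$$\mathbb P\big(\mathrm{regret}(s)>\epsilon^{(k)}\big)\le O\big((AT)^{H+1-k}e^{-T/2-\kappa_k}\big),\tag{1}$$

$$\mathbb P\big(\hat V(s)-V_\star(s)>2\epsilon^{(k)}\big)\le O\big((AT)^{H+1-k}e^{-T/2-\kappa_k}\big).\tag{2}$$

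It also assumes that $\epsilon^{(k)}-4\epsilon^{(k+1)}$ decreases in $k$, which we will not need. Probabilities are taken over the whole run, and we assume nothing about how often $s$ is visited.

## IV. Analysis of Perturbation-Based Best Arm Identification

### A. Value Estimation

Let $n(s)$ and $n(s,a)$ be the current visit counts, and let $\hat R(s,a)$ be the average observed reward. The estimates are

$$\hat Q(s,a):=\hat R(s,a)+\hat V(s'),\qquad \hat V(s):=\max_a\hat Q(s,a),$$

where $s'$ is the child reached by $a$. Terminal nodes have $\hat V=0$, and untried actions have $\hat Q=-\infty$. Thus $\hat V(s)$ is the largest estimated reward sum over the explored paths from $s$, and $|\hat Q(s,a)|\le HR$ for every tried action. For deterministic rewards, these estimates are the running maxima kept by Algorithm 3 of [1].

### B. Action Selection

An untried action has infinite width. We follow the usual convention that such actions are taken first. Every later visit to $s$ is a *call*.

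At a call at depth $k$, PBAI draws a fresh, independent, positive perturbation $g(a)$ for each action. It is sub-Gaussian, meaning $\mathbb E e^{\lambda(g-\mu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with

$$\mu=\sqrt T+\frac{(n(s)-A)\kappa_k}{\sqrt T},\qquad \sigma^{-2}=1+\frac{2\ln(AT)}{T}.$$

Since $\mu\ge\sqrt T$ and $\sigma\le1$, the Chernoff bound gives, for $x>0$,

$$\mathbb P\big(|g-\mu|>x\mu\mid\text{past}\big)\le2e^{-x^2T/2}.\tag{3}$$

The widths, bounds, and gap indices are

$$w(a):=R\sqrt{\frac{2\sqrt T\,g(a)}{n(s,a)}},\qquad U(a):=\hat Q(s,a)+w(a),\qquad L(a):=\hat Q(s,a)-w(a),$$

$$B(a):=\max_{d\ne a}U(d)-L(a).$$

PBAI computes $b\in\arg\min_aB(a)$ and $u\in\arg\max_{a\ne b}U(a)$. It takes the action $I\in\{b,u\}$ of larger width, with ties broken arbitrarily. The widths in [1] contain an extra term $2\epsilon^{(k+1)}$. This term is common to all actions and changes none of $b,u,I$, so we omit it.

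The *greedy output* at $s$ is a maximizer of the final $\hat Q(s,\cdot)$. This is what Algorithm 2 of [1] returns. The *index output* is the action $b$ of the last call at $s$, as in the discussion of leaves in [1, Sec. IV-D]. It is arbitrary if $s$ had no call.

### C. Theoretical Analysis

Call a draw *bad* if $|g-\mu|>\mu/2$. Let $\mathcal E_m$ be the event that the run contains fewer than $m$ bad draws, and set

$$\Lambda:=36H^2(8A)^H.$$

The following two lemmas hold with or without noise.

**Lemma 1.** *At every call at $s$, every action $a$ satisfies*

$$w(a)-w(I)\le\hat V(s)-\hat Q(s,a)\le2HR.$$

**Lemma 2.** *Let $m$ be an integer with $1\le m\le T/\Lambda$, and suppose that $\mathcal E_m$ holds. If, after some iteration, a node $s$ of depth $k$ has $n(s)\ge m(8A)^{H+1-k}$, then every edge below $s$ has been taken at least $m$ times.*

They give the main result.

**Theorem 1.** *With deterministic rewards and the greedy output,*

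$$\mathbb P\big(\exists s:\ \mathrm{regret}(s)>0\ \text{ or }\ \hat V(s)\ne V_\star(s)\big)\le\exp\Big(-\Big\lfloor\frac T\Lambda\Big\rfloor\frac T{16}\Big).$$

**Corollary 1** (Theorem 2 of [1], for deterministic rewards and the greedy output). *For every $T\ge1$, the probabilities in (1) and (2) are at most $Ce^{-T/2-\kappa_k}$, where $C$ depends only on $A$ and $H$.*

In particular, the factor $(AT)^{H+1-k}$ is unnecessary. The remaining readings are covered by the next theorem, which is proved in Appendix A and is not used for the main result.

**Theorem 2.** *Allow noisy rewards and either output. For $0<\eta\le2HR$,*

$$\mathbb P\big(\exists s:\ \mathrm{regret}(s)>\eta\ \text{ or }\ |\hat V(s)-V_\star(s)|>\eta\big)\le CTe^{-cT\eta^2/R^2}.$$

*The constants $c,C>0$ depend only on $A$, $H$ and, for the index output, an upper bound on the $\kappa_k$.*

### D. Proof of the Main Result

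*Proof of Lemma 1.* If $a=b$, then $w(a)\le w(I)$. Otherwise, the choices of $u$ and $I$ give

$$\hat Q(s,a)+w(a)\le\hat Q(s,u)+w(u)\le\hat V(s)+w(I).$$

The second inequality of the lemma follows from $|\hat Q|\le HR$. ∎

*Proof of Lemma 2.* Put $y:=m(8A)^{H-k}$, so that $y\ge m$ and $\sqrt{T/y}\ge6H$. It suffices to show that every action at $s$ has been taken at least $y$ times, because each nonterminal child then satisfies the hypothesis in turn.

Since $n(s)\ge8Ay$, some action has been taken at least $8y$ times. Its selections numbered $7y+1,\dots,8y$ occur at $y\ge m$ distinct calls, so one of these calls has no bad draw. At that call, $n(s,I)\ge7y$ and all draws lie in $[\mu/2,3\mu/2]$. An action $a$ with $n(s,a)<y$ would then satisfy

$$w(a)-w(I)\ \ge\ R\sqrt{\frac{\sqrt T\mu}{y}}\Big(1-\sqrt{\tfrac37}\Big)\ >\ \frac R3\sqrt{\frac Ty}\ \ge\ 2HR,$$

contrary to Lemma 1. ∎

*Proof of Theorem 1.* Let $m:=\lfloor T/\Lambda\rfloor$. We may assume $m\ge1$. On $\mathcal E_m$, Lemma 2 at the root shows that every edge has been tried. Hence $\hat Q=Q_\star$ everywhere, and the greedy output is optimal.

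There are at most $HAT$ draws. By (3), each is bad with conditional probability at most $2e^{-T/8}$. A union bound over sets of $m$ draws gives

$$\mathbb P(\mathcal E_m^c)\le\big(2HATe^{-T/8}\big)^m\le e^{-mT/16}.\tag{4}$$

The last step uses $2HAT\le T^2\le e^{T/16}$, which holds because $T\ge\Lambda\ge\max(2HA,576)$. ∎

*Proof of Corollary 1.* If $\epsilon^{(k)}\ge2HR$, both events are empty. Otherwise $\kappa_k\le H^2$. The bound of Theorem 1 is at most $e^{-T/2}$ for $T\ge8\Lambda$, and hence at most $e^{4\Lambda-T/2}$ for all $T$. Take $C=e^{4\Lambda+H^2}$. ∎

## V. Counterexamples

### A. Environments

Three problems mark the limits of the theorem. Each has $H=R=1$ and $\epsilon^{(1)}=\epsilon$, with all later tolerances zero. The bounds (1) and (2) then read $O(Te^{-T/2})$.

*1) Biased coin:* Action 1 always pays $7/8$. Action 2 pays 1 with probability $3/4$ and 0 otherwise. Here $\epsilon=1/20$.

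*2) Fair coin:* Action 1 always pays $3\epsilon$. Action 2 pays $\pm1$ with equal probabilities. Here $0<\epsilon<1/6$.

*3) Three fixed rewards:* The actions always pay $2\epsilon$, 0, and 0. The perturbation $g-\mu$ is an $N(0,\sigma^2)$ variable clipped to $[-\sqrt T/2,\sqrt T/2]$. Then $g$ is positive with mean $\mu$. It is sub-Gaussian with parameter $\sigma$, because symmetric clipping can only decrease $\mathbb E\cosh(\lambda(g-\mu))$.

### B. Results and Analysis

The first problem refutes both (1) and (2) under noise. With probability at least $(3/4)^T$, every observed reward of action 2 equals 1. With two actions,

$$B(1)-B(2)=2\big(\hat Q(s,2)-\hat Q(s,1)\big),$$

so on this event both outputs choose action 2, for $T\ge3$. The regret and the overestimate both equal $1/8>2\epsilon$. Since $3/4>e^{-1/2}$, the probability is not $O(Te^{-T/2})$.

The other two problems show that the order $T\eta^2$ of the exponent in Theorem 2 cannot be improved. The proof is in Appendix B.

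**Proposition 1.** *There is an absolute constant $C_0$ such that, for every sufficiently small $\epsilon>0$ and all sufficiently large $T$, the following probabilities are at least $e^{-C_0\epsilon^2T}$:*

- *those in (1) and (2) in Problem 2, for either output;*
- *that in (1) in Problem 3, for the index output.*

Taking $C_0\epsilon^2<1/2$ shows that (1) fails for the index output even without noise.

Finally, the constant in (1) must depend on the size of the tree, as ours does. In a full binary tree of depth $H$, place reward $R$ on one uniformly random last edge and zero elsewhere. Any planner outputs the rewarding path with probability at most $(T+1)/2^H$. For $T=2^{H-1}-1$, it therefore fails on some such tree with probability at least $1/2$, whereas $(2T)^He^{-T/2}\to0$ as $H\to\infty$.

## VI. Conclusions

With the parameters prescribed in [1], PBAI gives every edge a constant share of the budget with overwhelming probability. This fact alone proves the stated bound for deterministic rewards and the greedy output. With noise or the index output, the stated bound fails, and the correct worst-case exponent has order $T\epsilon^2$. These conclusions concern the theoretical parameters and do not bear on the experiments of [1], where the hyperparameter was tuned.

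## Appendix

### A. Proof of Theorem 2

Sample the first $T$ rewards of every edge in advance. Let $\mathcal G(m,x)$ be the event that, for every edge and every $m\le\ell\le T$, the average of the first $\ell$ rewards is within $xR$ of its mean. Hoeffding's inequality bounds each failure probability by $2e^{-\ell x^2/2}$. There are at most $2A^H$ edges, so

$$\mathbb P\big(\mathcal G(m,x)^c\big)\le4A^HTe^{-mx^2/2}.\tag{5}$$

We may ignore any range in which $T\eta^2/R^2$ is bounded by a constant, since the theorem is trivial there for large $C$.

*Greedy output.* Assume $T\ge\Lambda$, and take $m=\lfloor T/\Lambda\rfloor$ and $x=\eta/(2HR)$. On $\mathcal E_m\cap\mathcal G(m,x)$, Lemma 2 gives every edge at least $m$ samples. Every estimated path sum is therefore within $\eta/2$ of its true value. Hence $|\hat V-V_\star|\le\eta/2$, and a path of largest estimated sum has regret at most $\eta$. By (4) and (5), the failure probability is at most

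$$e^{-mT/16}+4A^HT\exp\Big(-\frac{m\eta^2}{8H^2R^2}\Big).$$

This has the required form, because $m\ge\max(1,T/(2\Lambda))$ and $\eta\le2HR$.

*Index output.* We first show that, at any call and for any action $a$,

$$\hat Q(s,a)-\hat Q(s,b)\le\max\{0,\ w(a)-w(b)\}.\tag{6}$$

If this fails, then $\hat Q(s,a)>\hat Q(s,b)$ and $L(a)>L(b)$. The first inequality gives $U(b)-L(a)<U(a)-L(b)\le B(b)$. The second gives $U(d)-L(a)<B(b)$ for all $d\ne a,b$. Together they give $B(a)<B(b)$, contrary to the choice of $b$.

Now let $0<x\le1/2$, $T\ge\max(\Lambda^2,1/x)$, and $m=\lfloor T/\Lambda^2\rfloor$. Work on the event that $\mathcal G(m,x)$ holds and every draw satisfies $|g-\mu|\le x\mu$. By (3) and (5), its complement has probability at most

$$2HATe^{-x^2T/2}+4A^HTe^{-mx^2/2}.\tag{7}$$

No draw is bad. Lemma 2, with $\Lambda m$ in place of $m$, shows that every edge is taken at least $\Lambda m$ times during the run. In particular, the final estimates satisfy $|\hat V-V_\star|\le HxR$.

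Fix a node $s$ of depth $k$ and consider its last call. Let $b$ be the output, and let $a$ maximize $\hat Q(s,\cdot)$ at this call. Use primes for quantities at the latest earlier call at which this action $b$ was taken. Then

$$n'(s,b)=n(s,b)-1\ge\Lambda m-2\ge m(8A)^H.$$

By Lemma 2, every edge below $s$ has at least $m$ samples at both calls. Thus $\hat Q(s,\cdot)$ and $\hat Q'(s,\cdot)$ are within $HxR$ of $Q_\star(s,\cdot)$. Lemma 1 at the earlier call gives

$$w'(a)-w'(b)\le\hat V'(s)-\hat Q'(s,a)\le4HxR.\tag{8}$$

We transfer this inequality to the last call. Implied constants below depend only on $A$, $H$ and the bound on the $\kappa_k$. Put $z(d):=\sqrt{T/n(s,d)}$ and $\theta:=(2\mu/\sqrt T)^{1/2}$. At both calls, for every action $d$,

$$z(d)\le\sqrt2\,\Lambda,\qquad\sqrt2\le\theta\le\sqrt{2+2\kappa_k},\qquad w(d)=R\theta z(d)+O(xR).$$

Hence (8) gives $z'(a)-z'(b)\le O(x)$. We also have $z(a)\le z'(a)$ and $z'(b)-z(b)=O(1/T)=O(x)$. It follows that $z(a)-z(b)\le O(x)$, and so $w(a)-w(b)\le O(xR)$.

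By (6) and the accuracy of $\hat Q$, we obtain $V_\star(s)-Q_\star(s,b)\le O(xR)$ at every node. The regret is the sum of these gaps along the output path, so it is at most $KxR$ for a constant $K\ge4H$. Choose $x=\eta/(KR)\le1/2$. Then (7) has the required form. In the excluded range $T<\max(\Lambda^2,1/x)$, the quantity $T\eta^2/R^2=K^2x^2T$ is bounded by a constant. ∎

### B. Proof of Proposition 1

*Problem 2.* Let $E$ be the event that the output is action 2 and $\hat V>5\epsilon$. On $E$, the regret is $3\epsilon$ and the overestimate exceeds $2\epsilon$.

Let $\mathbb P'$ be the law of the run when action 2 instead pays $\pm1$ with mean $6\epsilon$. Theorem 2 with $\eta=\epsilon/2$ gives $\mathbb P'(E)\ge1/2$ for large $T$. The Kullback–Leibler divergence of one biased reward from a fair one is at most their $\chi^2$ divergence, which is $36\epsilon^2$. The chain rule and data processing give

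$$36\epsilon^2T\ \ge\ \mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\ \ge\ \mathbb P'(E)\ln\frac1{\mathbb P(E)}-\ln2.$$

Therefore $\mathbb P(E)\ge\frac14e^{-72\epsilon^2T}$.

*Problem 3.* Here implied constants are absolute, $\epsilon$ is small, and $T$ is large in terms of $\epsilon$. Write $g(a)=\mu+\sqrt T\xi_a$, and note that $\mu=(1+O(\epsilon^2))\sqrt T$. With probability at least $1-6Te^{-\epsilon^2T/2}\ge1/2$, every draw before iteration $T$ has $|\xi|\le\epsilon$. Condition on any such history.

Let $n_1,n_2,n_3$ be the counts after $T-1$ iterations, and let $N\ge(T-1)/3$ be the largest. Apply Lemma 1 at a call where an action was taken for the $N$th time. Since counts only increase, every action $a$ satisfies

$$(1-O(\epsilon))\sqrt{\frac{2T}{n_a}}\le(1+O(\epsilon))\sqrt{\frac{2T}{N-1}}+2\epsilon.$$

Thus $(1-O(\epsilon))N\le n_a\le N$. The counts sum to $T-1$, so $n_a=(1+O(\epsilon))T/3$. At the last call we therefore have

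$$w(a)=\sqrt{6(1+\xi_a)}+O(\epsilon).$$

For a sufficiently large absolute constant $K$ and $\epsilon<1/(2K)$, the conditions

$$|\xi_1|\le\epsilon,\qquad\xi_2\le-K\epsilon,\qquad\xi_3\ge K\epsilon\tag{9}$$

force $w(2)+2\epsilon<w(1)<w(3)-2\epsilon$. This means $L(2)>L(1)$ and $U(3)>U(1)$, so

$$B(2)=U(3)-L(2)<U(3)-L(1)\le B(1).$$

Hence $b\ne1$, and the regret is $2\epsilon$. Since $\sigma\to1$, independence and the Gaussian tail estimate give (9) probability $e^{-(K^2\epsilon^2+o(1))T}$. Any $C_0>\max(72,K^2)$ proves both claims. ∎
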